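# An Elementary Proof of Second-order Necessary Optimality Conditions for a Linear Control System with a Mixed Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Le gave second-order necessary optimality conditions for a problem with a nonconvex integral cost, a linear state equation, controls in $L^p$, $1<p<\infty$, and a mixed constraint $g(t,x)+bu\le 0$ with $b\ne0$. We prove their theorem in full, under a subset of their smoothness and growth assumptions, using only linear differential equations, Taylor's formula and dominated convergence. The multipliers solve a linear terminal value problem, and one explicit family of admissible variations gives both the complementarity condition and the second-order condition.

## 1. Introduction

This paper concerns the following optimal control problem. Given $1<p<\infty$, find a trajectory $x\in W^{1,p}([0,1],\mathbb R^n)$ and a control $u\in L^p([0,1],\mathbb R^m)$ that minimize

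$$J(x,u)=\int_0^1L(t,x(t),u(t))\,dt \tag{1.1}$$

subject to the state equation

$$\dot x(t)=A(t)x(t)+B(t)u(t)\quad\text{a.e. }t\in[0,1], \tag{1.2}$$

the initial condition

$$x(0)=c, \tag{1.3}$$

and the mixed constraint

$$g(t,x(t))+bu(t)\le0\quad\text{a.e. }t\in[0,1]. \tag{1.4}$$

The data are:

- functions $L\colon[0,1]\times\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ and $g\colon[0,1]\times\mathbb R^n\to\mathbb R^m$,
- matrices $A(t)$ and $B(t)$ of sizes $n\times n$ and $n\times m$,
- a vector $c\in\mathbb R^n$ and a real number $b\neq0$.

We write

$$X=W^{1,p}([0,1],\mathbb R^n),\qquad U=L^p([0,1],\mathbb R^m),\qquad Z=X\times U,$$

and give $X$ the norm $\|x\|_{1,p}=|x(0)|+\|\dot x\|_p$, which dominates $\|x\|_\infty$. Inequalities between vectors, and minima of vectors, are taken componentwise.

Second-order conditions under mixed constraints have been studied for ordinary differential equations [2, 10, 13] and for partial differential equations [7–9]. The usual method, still followed in the recent paper [7], is to rewrite the problem as a mathematical program in Banach spaces and apply an abstract multiplier theorem. For (1.1)–(1.4), this method has to cope with the fact that the cone of nonpositive functions has empty interior in $L^p$.

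Nguyen and Le carried it out in [12, Theorem 2.3]. Their proof uses separation arguments, Cominetti's calculus of second-order tangent sets and his multiplier theorem [4], the open mapping theorem of Zowe and Kurcyusz [14], and weak* compactness of the multipliers. It also uses a density theorem for polyhedric sets [3] and a theorem on second-order Fréchet differentiability of integral functionals [9].

We give a proof that needs none of these results. The error made in linearizing (1.4) depends on the state alone, so it is small in the *uniform* norm even when the control varies in $L^p$. A constant margin absorbs this error, and the empty interior of the cone causes no difficulty. Admissible variations can therefore be written down by solving one linear equation. Along these variations, the first-order term of the cost gives complementarity and the second-order term gives the second-order condition.

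The devices we combine have precedents.

- Taking the value of a mixed constraint as a new control is a known way to obtain regular multipliers; see Meyer and Tröltzsch [11]. We do this only for the linearized constraint, so no nonlinear equation has to be solved and no solution map has to be differentiated.
- Second-order corrections that satisfy the constraints strictly are classical in nonlinear programming; see Ben-Tal [1]. Hoehener [6] and Frankowska, Hoehener and Tonon [5] use second-order variations to give direct proofs for control problems with pure state constraints.
- Truncating a tangent direction is the standard way to prove polyhedricity in $L^p$; see [3] and [12, Lemma 5.6]. We tie the truncation level to the step length, which removes the separate density argument.

Section 2 states the theorem, and Section 3 fixes the notation. Section 4 solves the linearized constraint and constructs the multipliers. The proof is completed in Section 5, and Section 6 illustrates the construction with two examples.

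## 2. Statement of the main result

A pair in $Z$ is *admissible* if it satisfies (1.2)–(1.4). An admissible pair $\bar z=(\bar x,\bar u)$ is a *locally optimal solution* if $J(z)\ge J(\bar z)$ for all admissible $z$ in some neighborhood of $\bar z$ in $Z$. A bar denotes evaluation along $\bar z$; for instance, $\bar L_x(t)=L_x(t,\bar x(t),\bar u(t))$. We put

$$\bar G=\bar g+b\bar u,\qquad I_i=\{t\in[0,1]:\bar G_i(t)=0\},\quad i=1,\dots,m.$$

Our assumptions are as follows.

**(H1)** The function $L$ is measurable in $t$ and, for a.e. $t$, of class $C^2$ in $(x,u)$, and $L(\cdot,0,0)$ is integrable. For each $M>0$ there is $k>0$ such that, for a.e. $t$, all $|x|,|x'|\le M$ and all $u,u'\in\mathbb R^m$,

$$|L_x(t,x,u)|+|L_u(t,x,u)|\le k(1+|u|^{p-1}), \tag{2.1}$$

$$|L_x(t,x,u)-L_x(t,x',u')|\le k(|x-x'|+|u-u'|), \tag{2.2}$$

$$|L_{uu}(t,x,u)-L_{uu}(t,x,0)|\le\begin{cases}0&\text{if }1<p\le2,\\ k|u|^{p-2}&\text{if }p>2.\end{cases} \tag{2.3}$$

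**(H2)** The entries of $A$ and $B$ belong to $L^\infty([0,1])$.

**(H3)** The function $g$ is continuous, and is $C^2$ in $x$. For each $M>0$ there is $l>0$ such that, for a.e. $t$ and all $|x|,|x'|\le M$,

$$|g_x(t,x)|+|g_{xx}(t,x)|\le l,\qquad |g_{xx}(t,x)-g_{xx}(t,x')|\le l|x-x'|.$$

Each of these follows from the assumption with the same label in [12]. In particular, (2.1) and (2.2) come from the first two inequalities of (H1) there, and (2.3) is its last inequality with $u'=0$. The other inequalities assumed in [12] are not needed. Neither is its regularity assumption (H4); see Remark 4.3.

A pair $z=(x,u)\in Z$ is a *critical direction* at $\bar z$ if

**(C1)** $\displaystyle\int_0^1(\bar L_x\cdot x+\bar L_u\cdot u)\,dt=0$;

**(C2)** $\dot x=Ax+Bu$ a.e., and $x(0)=0$;

**(C3)** $(\bar g_xx+bu)_i\le0$ a.e. on $I_i$, for $i=1,\dots,m$.

The set of critical directions is denoted by $\Theta(\bar x,\bar u)$. It is the same set as in [12]. Indeed, (C3) says that $\bar g_x(t)x(t)+bu(t)$ is tangent to $(-\infty,0]^m$ at $\bar G(t)$ for a.e. $t$. Also, since $x(0)=0$, Fubini's theorem turns the first term of (C1) into $\int_0^1\big(\int_t^1\bar L_x\,ds\big)\cdot\dot x(t)\,dt$, which is the form used there.

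**Theorem 2.1** (cf. [12, Theorem 2.3]). *Let $1<p<\infty$ and $b\ne0$, let (H1)–(H3) hold, and let $(\bar x,\bar u)$ be a locally optimal solution of (1.1)–(1.4). Then there is exactly one pair*

$$w^*\in L^q([0,1],\mathbb R^m),\qquad v\in W^{1,q}([0,1],\mathbb R^n),\qquad \frac1p+\frac1q=1,$$

*that satisfies $v(1)=0$ and the following conditions.*

(a) *Adjoint equation:*
$$\bar L_x=\dot v+A^Tv-\bar g_x^{\,T}w^*\quad\text{a.e.}$$

(b) *Stationarity in $u$:*
$$\bar L_u-B^Tv+bw^*=0\quad\text{a.e.}$$

(c) *Second-order condition: for every $(x,u)\in\Theta(\bar x,\bar u)$,*
$$\int_0^1\big(\bar L_{xx}[x,x]+2\bar L_{xu}[x,u]+\bar L_{uu}[u,u]\big)\,dt+\int_0^1w^*\cdot\bar g_{xx}[x,x]\,dt\ge0.$$

(d) *Complementarity:*
$$w^*\ge0\quad\text{and}\quad w^*\cdot(\bar g+b\bar u)=0\quad\text{a.e.}$$

## 3. Basic definitions and preliminaries

The assumptions of Theorem 2.1 are in force in Sections 3–5. Vectors carry the Euclidean norm and matrices the operator norm. The parameter $\varepsilon$ tends to $0$ through the values $1,\frac12,\frac13,\dots$, and $C$ denotes constants independent of $\varepsilon$ and $t$.

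The derivatives of $L$ and $g$ are measurable in $t$, being limits of difference quotients. By (2.1) and the integrability of $L(\cdot,0,0)$, the functional $J$ is finite on $Z$. By (2.1) and (H3),

$$\bar L_x,\bar L_u\in L^q,\qquad \bar g,\bar g_x,\bar g_{xx}\in L^\infty,\qquad \bar G\in U.$$

For $w\in L^q$ and $h\in U$ we write $\langle w,h\rangle=\int_0^1w\cdot h\,dt$. For $z=(x,u)\in Z$ we put

$$Dz=\bar g_xx+bu,\qquad J_1(z)=\int_0^1(\bar L_x\cdot x+\bar L_u\cdot u)\,dt,\qquad J_2(z)=\int_0^1\bar L_{zz}[z,z]\,dt,$$

where $L_{zz}$ is the Hessian of $L$ in $(x,u)$. Thus $J_2(z)$ is the first integral in (c). Its convergence is part of Lemma 5.1.

We use one standard fact about linear equations. Let $P$ be an $n\times n$ matrix with entries in $L^\infty$, let $1<s<\infty$, and let $t_0\in\{0,1\}$. For every $f\in L^s$, the problem

$$\dot y=Py+f,\qquad y(t_0)=0 \tag{3.1}$$

has a unique absolutely continuous solution, and $f\mapsto y$ is a bounded linear map from $L^s$ to $W^{1,s}$. Indeed, $y(t)=\Phi(t)\int_{t_0}^t\Phi(\tau)^{-1}f(\tau)\,d\tau$, where $\Phi$ is a fundamental matrix.

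## 4. The linearized constraint as a control

Put $K=A-b^{-1}B\bar g_x$. The entries of $K$ belong to $L^\infty$. The first lemma shows that the value of $Dz$ can be prescribed freely.

**Lemma 4.1.** *For each $h\in U$ there is exactly one $z\in Z$ satisfying (C2) and $Dz=h$. Writing $z=Sh$ defines a bounded linear map $S\colon U\to Z$.*

*Proof.* The two requirements on $z=(x,u)$ are equivalent to

$$u=b^{-1}(h-\bar g_xx),\qquad \dot x=Kx+b^{-1}Bh,\qquad x(0)=0.$$

The problem for $x$ is of the form (3.1). $\square$

The second lemma gives the multipliers.

**Lemma 4.2.** *Exactly one pair $(w^*,v)\in L^q\times W^{1,q}$ satisfies (a), (b) and $v(1)=0$. For this pair,*

$$J_1(Sh)=-\langle w^*,h\rangle\qquad\text{for all }h\in U. \tag{4.1}$$

*Proof.* The three requirements are equivalent to

$$w^*=b^{-1}(B^Tv-\bar L_u),\qquad \dot v=-K^Tv+\bar L_x-b^{-1}\bar g_x^{\,T}\bar L_u,\qquad v(1)=0.$$

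The problem for $v$ is of the form (3.1) with $s=q$, which gives existence and uniqueness. If $(x,u)=Sh$, then (a), (b) and (C2) yield

$$\bar L_x\cdot x+\bar L_u\cdot u=\dot v\cdot x+v\cdot(Ax+Bu)-w^*\cdot(\bar g_xx+bu)=\frac{d}{dt}(v\cdot x)-w^*\cdot h.$$

Integrating and using $x(0)=0$ and $v(1)=0$, we get (4.1). $\square$

**Remark 4.3.** Assumption (H4) of [12] asks that, for each nonpositive $y\in U$, some solution $(x,u)$ of (1.2)–(1.3) satisfy $\bar g_x(x-\bar x)+bu+\bar g\le y$. For $b\ne0$, the pair $\bar z+S(y-\bar G)$ does so with equality. For $b=0$, the left side is bounded, so the assumption fails for unbounded $y$. Thus, given (H2) and (H3), assumption (H4) is equivalent to $b\neq0$.

## 5. Proof of the main result

We need to expand the cost only along dominated sequences.

**Lemma 5.1.** *Let $z_\varepsilon=(x_\varepsilon,u_\varepsilon)\in Z$ converge a.e. to $z\in Z$. Suppose that $\sup_\varepsilon\|x_\varepsilon\|_\infty<\infty$ and that $|u_\varepsilon|\le\varphi$ a.e. for a fixed $\varphi\in L^p$. Then the integral $J_2(z)$ converges absolutely, and*

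$$J(\bar z+\varepsilon z_\varepsilon)-J(\bar z)=\varepsilon J_1(z_\varepsilon)+\frac{\varepsilon^2}{2}J_2(z)+o(\varepsilon^2).$$

*Proof.* Choose $M>\|\bar x\|_\infty+\sup_\varepsilon\|x_\varepsilon\|_\infty$, and take $k$ from (H1). We claim that, for a.e. $t$, the bounds

$$|L_{xx}|\le k,\qquad|L_{xu}|\le k,\qquad|L_{uu}|\le5k\rho^{p-2} \tag{5.1}$$

hold at $(t,\xi,\eta)$ whenever $|\xi|<M$ and $\rho\ge\max\{1,|\eta|\}$. The first two follow from (2.2). For the third, suppress the arguments $t,\xi$. For a unit vector $e$,

$$\rho L_{uu}(0)e=L_u(\rho e)-L_u(0)-\int_0^\rho\big(L_{uu}(se)-L_{uu}(0)\big)e\,ds.$$

By (2.1) and (2.3), the right side has norm at most $4k\rho^{p-1}$. Hence $|L_{uu}(0)|\le4k\rho^{p-2}$, and another use of (2.3) proves the claim.

By Taylor's formula,

$$\frac{J(\bar z+\varepsilon z_\varepsilon)-J(\bar z)-\varepsilon J_1(z_\varepsilon)}{\varepsilon^2}=\int_0^1\!\!\int_0^1(1-\theta)\,L_{zz}(t,\bar z+\theta\varepsilon z_\varepsilon)[z_\varepsilon,z_\varepsilon]\,d\theta\,dt.$$

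The integrand tends a.e. to $(1-\theta)\bar L_{zz}[z,z]$. By (5.1) with $\rho=1+|\bar u(t)|+\varphi(t)$, its absolute value is at most the integrable function $kM^2+2kM\rho+5k\rho^p$. Dominated convergence gives both assertions. $\square$

*Proof of Theorem 2.1.* Take $(w^*,v)$ from Lemma 4.2. That lemma gives (a), (b) and uniqueness, so it remains to prove (c) and (d).

*Step 1: an admissible variation.* Let $\delta>0$, and let $h\in U$ satisfy

$$h_i\le0\quad\text{a.e. on }I_i,\qquad i=1,\dots,m. \tag{5.2}$$

Put $z=(x,u)=Sh$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$, and define

$$h_\varepsilon=\min\{h,-\bar G/\varepsilon\},\qquad r=\tfrac12\bar g_{xx}[x,x]+\delta\mathbf 1,\qquad z_\varepsilon=(x_\varepsilon,u_\varepsilon)=S(h_\varepsilon-\varepsilon r). \tag{5.3}$$

Note that $r\in L^\infty$.

Since $\bar G\le0$, we have $|h_\varepsilon|\le|h|$. By (5.2),

$$(h_\varepsilon)_i=h_i\quad\text{a.e. on }I_i, \tag{5.4}$$

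while $-\bar G_i/\varepsilon\to+\infty$ a.e. outside $I_i$. So $h_\varepsilon\to h$ a.e. and in $U$. By Lemma 4.1, $z_\varepsilon\to z$ in $Z$, and in particular $x_\varepsilon\to x$ uniformly. The formula

$$u_\varepsilon=b^{-1}(h_\varepsilon-\varepsilon r-\bar g_xx_\varepsilon)$$

now shows that $u_\varepsilon\to u$ a.e. and $|u_\varepsilon|\le C(1+|h|)$. Thus Lemma 5.1 applies to $z_\varepsilon$.

The pair $\bar z+\varepsilon z_\varepsilon$ satisfies (1.2) and (1.3), because $z_\varepsilon$ satisfies (C2). By Taylor's formula and (H3),

$$\begin{aligned}g(\cdot,\bar x+\varepsilon x_\varepsilon)+b(\bar u+\varepsilon u_\varepsilon)&=\bar G+\varepsilon Dz_\varepsilon+\frac{\varepsilon^2}{2}\bar g_{xx}[x,x]+\varepsilon^2R_\varepsilon\\&=(\bar G+\varepsilon h_\varepsilon)+\varepsilon^2(R_\varepsilon-\delta\mathbf 1),\end{aligned}$$

where $\|R_\varepsilon\|_\infty\le C(\varepsilon+\|x_\varepsilon-x\|_\infty)\to0$. In the last line, the first bracket is nonpositive by the definition of $h_\varepsilon$, and the second is nonpositive for small $\varepsilon$. Hence $\bar z+\varepsilon z_\varepsilon$ is admissible for small $\varepsilon$, and it tends to $\bar z$ in $Z$. Local optimality, Lemma 5.1 and (4.1) give

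$$0\le-\varepsilon\langle w^*,h_\varepsilon\rangle+\varepsilon^2\Big(\langle w^*,r\rangle+\tfrac12J_2(z)\Big)+o(\varepsilon^2). \tag{5.5}$$

*Step 2: proof of* (d). Divide (5.5) by $\varepsilon$ and let $\varepsilon\to0$. This shows that $\langle w^*,h\rangle\le0$ for every $h\in U$ satisfying (5.2).

Taking $h_i=-1$ where $w_i^*<0$ and $h_i=0$ elsewhere, we get $w^*\ge0$ a.e. Taking $h=-\bar G$, we get $\langle w^*,\bar G\rangle\ge0$. Every product $w_i^*\bar G_i$ is nonpositive, so each vanishes a.e. This proves (d), and shows that $w_i^*=0$ a.e. outside $I_i$.

*Step 3: proof of* (c). Let $z=(x,u)\in\Theta(\bar x,\bar u)$ and put $h=Dz$. Then $z=Sh$ by (C2), and (5.2) holds by (C3). By Step 2, (5.4), (4.1) and (C1),

$$\langle w^*,h_\varepsilon\rangle=\langle w^*,h\rangle=-J_1(z)=0.$$

Dividing (5.5) by $\varepsilon^2/2$ and letting $\varepsilon\to0$, we obtain

$$J_2(z)+\langle w^*,\bar g_{xx}[x,x]\rangle+2\delta\langle w^*,\mathbf 1\rangle\ge0.$$

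Since $\delta>0$ is arbitrary, (c) follows. $\square$

## 6. Some examples

The following examples show the roles of the truncation and of the correction $r$ in (5.3). In both, $p=2$, $n=m=1$, $b=1$, and the state satisfies $\dot x=u$, $x(0)=0$.

**Example 6.1.** Let $L=(u+1)^2$ and $g=0$. The pair $\bar x(t)=-t$, $\bar u=-1$ is optimal, and every pair satisfying (C2) is critical. Take the direction with $u(t)=t^{-1/4}$. Although the constraint is nowhere active, the control $\bar u+\varepsilon u$ violates it near $t=0$ for every $\varepsilon>0$. Formula (5.3) replaces this control by the admissible one

$$\bar u+\varepsilon u_\varepsilon=\min\{\varepsilon t^{-1/4}-1,0\}-\delta\varepsilon^2.$$

**Example 6.2.** Let $\chi$ be the indicator function of $[\frac12,1]$, let $\alpha\in\mathbb R$, and take

$$L=-\chi(t)(u+\alpha x^2),\qquad g=x^2.$$

At $\bar z=(0,0)$, conditions (a), (b) and (d) hold for every $\alpha$, with $v=0$ and $w^*=\chi$. The direction $z$ with $u=\chi-1$ is critical, and its state equals $-\frac12$ on $[\frac12,1]$.

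Here truncation changes nothing. Yet $\varepsilon z$ is never admissible, since the left side of (1.4) equals $\varepsilon^2/4$ on $[\frac12,1]$. The correction $r$ removes this excess, and its cost produces the last integral in (c).

For this direction, (c) reads $(1-\alpha)/4\ge0$, so $\bar z$ is not locally optimal when $\alpha>1$. When $\alpha\le1$, every admissible pair satisfies $J(x,u)\ge(1-\alpha)\int_{1/2}^1x^2\,dt\ge0$, so $\bar z$ is optimal.

## 7. Conclusions

Under (H1)–(H3), with $b\ne0$ and $1<p<\infty$, the optimality conditions of [12] follow from two linear differential equations and the single inequality (5.5). The argument gives unique multipliers and covers the whole critical cone, including its unbounded directions. It relies on two features of the constraint (1.4): it can be solved for the control, and its nonlinear part involves only the state.
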